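\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Worst Case Error of the Normal Approximation for Push-type
Data Dissemination in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite network in which some nodes are infected with a piece of
data. In each round every infected node pushes the data to $c$ distinct random
neighbors. \c{C}a\u{g}lar and Sezer showed that in a fully connected network
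with a positive proportion of infected nodes, the outcome of a round is
asymptotically normal. We determine how far this extends to other networks and
to many rounds. Let $\sigma$ be the standard deviation of the number of
infected nodes after $t$ rounds, and measure the error of its normal
approximation in the Kolmogorov distance. We prove:
1) for all $c$, $t$ and $\sigma_0$ there are a connected network and an initial
set with $\sigma\ge\sigma_0$ and error at least
$\frac1{100}\min\{1,(c+1)^{t-1}/\sigma_0\}$;
2) for every network and every initial set the error is at most
$10^5(c+1)^t/\sigma$, so that for fixed $c$ the lower bound is optimal up to a
constant factor;
3) for fixed $c$ and $n$ nodes, if the variance is at least of order $n$, then
asymptotic normality holds for $\frac12\log_{c+1}n-\omega(1)$ rounds, and it
can fail after $\frac12\log_{c+1}n+O(1)$ rounds, even when a positive
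proportion of the nodes is infected initially.
\end{abstract}

\section{Introduction}

A {\em network} is a finite simple graph, and a node is {\em infected} if it
holds the data being disseminated. The {\em push} algorithm with {\em fanout}
$c\ge1$ runs in rounds. In a round, each infected node selects $c$ distinct
neighbors uniformly at random (all of them if it has fewer than $c$), and the
selected nodes become infected. Different nodes and different rounds use
independent randomness. In the {\em pull} algorithm it is the uninfected nodes
that select, and they become infected upon selecting an infected node. We write
$I_t$ for the infected set after $t$ rounds; $I_0$ is deterministic.

\c{C}a\u{g}lar and Sezer \cite{cs} analyze push on the complete graph with $n$
nodes, for fixed $c$ and $|I_0|/n\to1-\mu\in(0,1)$. They write the algorithm as
a random walk and find its diffusion limit. It follows that $|I_1|$ has Gaussian
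fluctuations of order $\sqrt n$, and their walk also models the later rounds.
They name other topologies as a direction for further work. The random walk
exists only because all nodes of a complete graph are alike, so it is not clear
how much of the conclusion should survive elsewhere.

The aim of this paper is to find the limit of such results. For a random
variable $W$ with standard deviation $\sigma>0$ let
\[
\Delta(W)=\sup_{x}\left|\p\left(\frac{W-\E W}{\sigma}\le x\right)-\Phi(x)\right|,
\]
where $\Phi$ is the standard normal distribution function. Our answer is that
the worst case of $\Delta(|I_t|)$ is governed by the single ratio
$(c+1)^t/\sigma$. Neither the size of the network, nor its degrees, nor its
expansion enters.

Section \ref{s:rep} replaces the random walk with a representation by
independent random sets, which is available on every network. Section
\ref{s:lower} gives the lower bounds. The networks used there are complete
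graphs with small cliques attached. Theorem \ref{t:lower} shows that
$\sigma\ge\sigma_0$ is compatible with an error of at least
$\frac1{100}\min\{1,(c+1)^{t-1}/\sigma_0\}$. Theorem \ref{t:twopoint} obtains a
limit law with two atoms under the assumption $|I_0|/n\to1-\mu$ of \cite{cs}.

Section \ref{s:upper}, which contains most of the work, shows that no network is
substantially worse. Theorem \ref{t:upper} gives
$\Delta(|I_t|)\le10^5(c+1)^t/\sigma$ whenever $\sigma>0$. In particular, for
fixed $c$ and $t$, the number of infected nodes is asymptotically normal along
{\em any} sequence of networks on which its variance diverges. Corollary
\ref{c:horizon} combines the two sides: for fixed $c$ and variance at least of
order $n$, normality is guaranteed up to about $\frac12\log_{c+1}n$ rounds and
no further. The proof of Theorem \ref{t:upper} has two parts. Subsection
\ref{ss:zero} shows that the moment generating function has no zeros in a disc
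with radius of order $(c+1)^{-t}$. Subsection \ref{ss:mgf} bounds this function
in terms of the true variance. Two arguments that adapt known methods are placed
in the appendix.

The closest earlier results concern a single round, which is an urn problem.
Berry--Esseen bounds for the number of occupied urns are due to Englund
\cite{englund} for equally likely urns, to Vatutin and Mikhailov \cite{vm} for
balls thrown uniformly in groups, and to Quine and Robinson \cite{qr} for urn
probabilities bounded by a multiple of their average. Hwang and Janson
\cite{hj} allow arbitrary urn probabilities and prove a local limit theorem
whose error depends only on the variance. Their balls are identically
distributed and are thrown once. In a network each node has its own selection
law, and the outcome of one round decides who selects in the next.

For several rounds, \cite{hmp} proves normal approximations for network
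processes in which the nodes update independently given the current state. Push
is not of this kind, because the neighbors of an infected node compete for its
selections. Recent central limit theorems treat a bounded number of rounds of
consensus protocols on the complete graph \cite{bp}, and a spatial rumor model
with i.i.d.\ initial states \cite{amcl}. The sharp results on push in
\cite{dpr,fp} concern the time to infect all nodes of complete graphs, random
regular graphs and expanders. General bounds for functions of independent
variables, such as that of \cite{chatterjee}, involve sums of moments of the
effects of single variables, and these sums need not be comparable to the
variance. We know of no earlier normal approximation for push on general
networks.

Several of our tools are borrowed. The passage from a zero free region to a
central limit theorem is developed in \cite{lprs,ms}. Michelen and Sahasrabudhe
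\cite{ms} show that a variable in $\{0,\dots,n\}$ whose generating function has
no zeros within $\delta$ of $1$ has $\Delta=O(\log n/(\delta\sigma))$, and that
the logarithm is needed in general. Subsection \ref{ss:mgf} is what removes it
here. Proving the absence of zeros by induction on ratios of partition functions
goes back to Shearer and Dobrushin; see \cite{ss}. Lemma \ref{l:transport} uses
Marton's coupling \cite{marton}, the exponential supermartingale is of the kind
used by Freedman \cite{freedman}, and the last step is the method of cumulants
\cite{sast}. Section \ref{s:conclusion} lists what remains open.

\section{Random Set Representation}\label{s:rep}

Let $\cV$ be a finite set and let $b\ge2$ and $t\ge1$ be integers. For
$1\le s\le t$ and $u\in\cV$, let $X_{s,u}$ be independent random subsets of
$\cV$, each with at most $b$ elements. Their laws are otherwise arbitrary. Given
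$I_0\subset\cV$, define
\begin{equation}\label{e:model}
X_s(I)=\bigcup_{u\in I}X_{s,u},\qquad I_s=X_s(I_{s-1}).
\end{equation}
Push is the case $b=c+1$, with $X_{s,u}$ consisting of $u$ and the nodes that it
would select in round $s$. The model also covers directed networks,
deterministic changes of the network in time, nonuniform selection and
independent message losses. We study weighted counts
\begin{equation}\label{e:W}
W=\sum_{s=0}^t\sum_{v\in I_s}a(s,v),\qquad a(s,v)\in[-1,1],
\end{equation}
which include $|I_t|$. Put $K_s=1+b+\dots+b^{t-s}$ and $K=K_0$. Then
\begin{equation}\label{e:K}
K_{s-1}=1+bK_s,\qquad K_s\le b^{-s}K,\qquad \sum_{s=0}^tK_s\le 2K,
\qquad K\le2b^t .
\end{equation}

Say that a set {\em hits} $B$ if it intersects $B$, and {\em misses} $B$
otherwise. The {\em load} of a real function $m$ on the subsets of a finite set
is $\max_v\sum_{B\ni v}|m(B)|$. For $s\le r$ let $B_{s,r}(w)$ be the random set
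of all $v$ with $w\in X_r(\cdots X_{s+1}(\{v\})\cdots)$, and
$B_{s,s}(w)=\{w\}$. It depends only on rounds $s+1,\dots,r$, and $w\in I_r$ if
and only if $I_s$ hits it. Define
\[
m_s(B)=\sum_{r=s}^t\sum_w a(r,w)\,\p(B_{s,r}(w)=B),\qquad
F_s(I)=\sum_B m_s(B)\one\{I\text{ hits }B\}.
\]
A given $v$ lies in $B_{s,r}(w)$ for at most $b^{r-s}$ nodes $w$, so $m_s$ has
load at most $K_s$. If $\cF_s$ is generated by the first $s$ rounds, then
\begin{equation}\label{e:condW}
\E[W\mid\cF_s]=\sum_{r<s}\sum_{v\in I_r}a(r,v)+F_s(I_s).
\end{equation}
Let $\sigma_s(I)$ be the standard deviation of $F_s(X_s(I))$. Martingale
increments are orthogonal, so \eqref{e:condW} gives
\begin{equation}\label{e:vardec}
\sigma^2=\var W=\sum_{s=1}^t\E\big[\sigma_s(I_{s-1})^2\big].
\end{equation}

\section{Lower Bounds}\label{s:lower}

We want a selection in the first round to be multiplied by $c+1$ in every later
round. A node that fails to make this selection can still make it later, and
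this would blur the distribution. The construction therefore includes backups
that make all later attempts irrelevant.

\subsection{The construction}

Take a complete graph $Q$ on $M\ge\max\{N,c+1\}$ nodes and mark $N$ of them,
$w_1,\dots,w_N$. For each $i$ take $L+1$ new cliques of size $c+1$, and join one
node of each clique, its {\em gate}, to $w_i$. One of these cliques is the
{\em trigger} of $w_i$, and all of its nodes are initially infected. The other
$L$ are {\em backups}. In each backup exactly one node, which is not the gate,
is initially infected. No node of $Q$ is initially infected. Call this connected
network $G(N,L,M)$. All of its degrees are at least $c$.

The infected node of a backup has degree $c$, so it infects its whole clique in
the first round. With $Y_s=|I_s\cap Q|$ we therefore have
\[
|I_t|=N(L+1)(c+1)+Y_t,\qquad t\ge1 .
\]
A gate has degree $c+1$. Hence $Y_1$ is binomial with parameters $N$ and
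$c/(c+1)$. Define
\[
Y^*_1=Y_1,\qquad Y^*_t=(c+1)^{t-2}(N+cY_1)\ \ (t\ge2),\qquad
n_s=N(c+1)^{s-1}.
\]

\begin{lemma}\label{l:ideal}
For $t\ge1$ we have $0\le Y_t\le Y_t^*\le n_t$ and
\[
\E[Y_t^*-Y_t]\le n_t\left(2^{-L}+\frac{t(L+1)+2n_t}{M-1}\right).
\]
\end{lemma}

\begin{proof}
The case $t=1$ is trivial. The attached cliques can infect only marked nodes of
$Q$. So the set $(I_s\cap Q)\cup\{w_1,\dots,w_N\}$ has at most $N+cY_1$ elements
for $s=2$, and then grows by a factor of at most $c+1$ per round. This gives the
first claim.

In round $s\ge2$ let the infected nodes of $Q$ select one after another. Call
one of their selections {\em wasted} if it lands outside $Q$, on a marked node,
on an infected node, or on a node that one of them selected earlier in the
round. At most $L+1+n_s$ neighbors of the selecting node are of this kind, and
each is selected with probability at most $c/(M-1)$. At most $n_{s-1}$ nodes
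select, so the number $U_s$ of wasted selections satisfies
\[
\E U_s\le \frac{n_s(L+1+n_s)}{M-1}.
\]
Let $U'$ count the marked nodes outside $I_2$. In round $2$ each backup gate
selects its marked node with probability at least $1/2$, independently, so
$\E U'\le N2^{-L}$. Finally $Y_2\ge N+cY_1-U'-U_2$, and
$Y_s\ge(c+1)Y_{s-1}-U_s$ for $s\ge3$. Thus
\[
Y_t^*-Y_t\le(c+1)^{t-2}U'+\sum_{s=2}^t(c+1)^{t-s}U_s .
\]
Take expectations, and use $(c+1)^{t-s}n_s=n_t$ and $\sum_{s\le t}n_s\le2n_t$.
\end{proof}

\subsection{The error for a given variance}

\begin{theorem}\label{t:lower}
For all integers $c,t\ge1$ and all $\sigma_0>0$ there are a connected network
and an initial set with the following properties. The standard deviation of
$|I_t|$ is at least $\sigma_0$, and the distribution function of $|I_t|$ is at
uniform distance at least
\[
\frac1{100}\min\left\{1,\frac{(c+1)^{t-1}}{\sigma_0}\right\}
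\]
from every continuous distribution function. In particular this is a lower bound
on $\Delta(|I_t|)$.
\end{theorem}

\begin{proof}
Up to an additive constant $Y_t^*$ equals $gY_1$, where $g=1$ for $t=1$ and
$g=c(c+1)^{t-2}$ otherwise. In both cases $g\ge(c+1)^{t-1}/2$. Let
$h=\max\{1,\sigma_0/g\}$. The standard deviation of $Y_1$ is
$d=\sqrt{Nc}/(c+1)$, and we choose $N$ so that $2h\le d\le3h$. Then $Y_t^*$ has
standard deviation at least $2\sigma_0$. By Chebyshev's inequality, a set of at
most $4d+1\le5d$ integers carries $3/4$ of the law of $Y_1$. So $Y_t^*$ has an
atom of mass at least $3/(20d)\ge1/(20h)$.

Now take $L$ large and then $M$ large. The variables $Y_t$ and $Y_t^*$ are
integers bounded by $n_t$, and Lemma \ref{l:ideal} makes $\p(Y_t\ne Y_t^*)$ as
small as we wish. We can thus ensure that $Y_t$ has standard deviation at least
$\sigma_0$ and an atom of mass at least $1/(25h)$. A continuous function is at
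distance at least half of this jump from the distribution function, and
$1/(50h)$ is at least the stated bound.
\end{proof}

\subsection{A positive proportion of infected nodes}

\begin{theorem}\label{t:twopoint}
Fix $c\ge1$ and $\mu\in(0,1)$, and let $t_n\ge2$ satisfy $(c+1)^{t_n}=o(n)$. For
large $n$ there are connected networks on $n$ nodes, with $|I_0|/n\to1-\mu$,
such that
\[
\var|I_{t_n}|\sim c^3(c+1)^{2t_n-6}
\]
and the standardized $|I_{t_n}|$ converges weakly to a standardized Bernoulli
variable with parameter $c/(c+1)$.
\end{theorem}

\begin{proof}
Take $G(1,L,M)$ with $L=\lceil\log_2n\rceil$ and $M=\lfloor\mu n\rfloor$. Add
initially infected nodes until there are $n$ nodes, joining each new node to the
$c$ nodes of the trigger other than its gate. The new nodes do not affect $Y_s$,
and $|I_0|/n\to1-\mu$. Since $t_n=O(\log n)$, Lemma \ref{l:ideal} shows that
$(Y^*_{t_n}-Y_{t_n})/(c+1)^{t_n-2}$ is bounded and has mean tending to $0$.
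Hence $Y_{t_n}/(c+1)^{t_n-2}-(1+cY_1)\to0$ in $L^2$. Here $Y_1$ is Bernoulli
with variance $c/(c+1)^2$, and both claims follow.
\end{proof}

As a numerical example, take $n=10^6$, $\mu=1/2$, $c=3$ and $t=6$, so that
$L=20$. Then $Y^*_6$ equals $256$ with probability $1/4$ and $1024$ with
probability $3/4$. By Lemma \ref{l:ideal}, the true count $Y_6$ differs from it
by less than $4.5$ on average.

Pull can lose normality much earlier. Take a star whose center is uninfected and
in which a proportion $1-\mu$ of the leaves is infected. The center is infected
in the first round with probability tending to $1-\mu^c$. If it is, then
$|I_2|=n$, and otherwise $|I_2|\le|I_0|+1$. The limit has two atoms although
$t=2$ and the variance diverges. The next section shows that this cannot happen
for push.

\section{Normal Approximation on Every Network}\label{s:upper}

\begin{theorem}\label{t:upper}
In the model \eqref{e:model}, let $W$ be as in \eqref{e:W} and have standard
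deviation $\sigma>0$. Then
\[
\Delta(W)\le\frac{10^5\,b^t}{\sigma},
\]
and for $j\ge3$ the $j$th cumulant of $W$ is at most
$8\,j!\,\sigma^2(280\,b^t)^{j-2}$ in absolute value. In particular
$\Delta(|I_t|)\le10^5(c+1)^t/\sigma$ for push, on every network and from every
initial set for which $|I_t|$ is not constant.
\end{theorem}

The theorem follows from Propositions \ref{p:zero} and \ref{p:mgf} below by
Fourier inversion, which is carried out in the appendix. Together with Theorem
\ref{t:lower} it shows that, for fixed $c$, the supremum of $\Delta(|I_t|)$ over
all networks and initial sets with $\sigma\ge\sigma_0$ is of exact order
$\min\{1,(c+1)^t/\sigma_0\}$, uniformly in $t$ and $\sigma_0$.

\begin{corollary}\label{c:horizon}
Fix $c\ge1$ and $\mu\in(0,1)$. Consider sequences of connected networks on $n$
nodes with $|I_0|/n\to1-\mu$ and $\liminf_n n^{-1}\var|I_{t_n}|>0$.
\begin{enumerate}
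\item If $(c+1)^{t_n}=o(\sqrt n)$, then $|I_{t_n}|$ is asymptotically normal for
every such sequence.
\item If $\liminf_n(c+1)^{t_n}/\sqrt n>0$ and $(c+1)^{t_n}=o(n)$, then there is
such a sequence for which it is not.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:upper} for the first part and Theorem \ref{t:twopoint} for
the second.
\end{proof}

The first part needs neither connectedness nor the assumption on $|I_0|$. The
weights in \eqref{e:W} also give a joint version. Let $(c+1)^{t_n}=o(\sqrt n)$
and take a fixed number of counts $|I_s\cap A|$ with $s\le t_n$ and
$A\subset\cV$, centered and divided by $\sqrt n$. If their covariance matrix
converges, then by the Cram\'er--Wold device they converge to a Gaussian vector.

\subsection{A disc without zeros}\label{ss:zero}

\begin{proposition}\label{p:zero}
$\E e^{zW}\ne0$ for all complex $z$ with $|z|\le1/(128K)$.
\end{proposition}

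The induction needs a slightly larger class of models. Call $(s,v)$ a {\em site}
of {\em layer} $s$, for $0\le s\le t$ and $v\in\cV$. A {\em system} consists of
a set of sites, called {\em sources}, and independent random sets $X_x$, one for
each site $x$. The set $X_x$ consists of at most $b$ sites of the next layer,
and is empty if $x$ is in layer $t$. A site is {\em reached} if it is a source
or lies in $X_y$ for a reached site $y$. The {\em value} of the system is
\[
Z=\E\exp\Big(z\sum_{x\text{ reached}}a(x)\Big).
\]
The model \eqref{e:model} is a system with sources $\{0\}\times I_0$ and value
$\E e^{zW}$.

To decide whether a site $x$ is reached, we use a backward depth first search.
The procedure $\mathrm{Visit}(y)$ is as follows.
\begin{quote}
If $y$ is a source, halt the entire search with {\em success}. Otherwise go
through the sites $w$ of the preceding layer, if there is one, in a fixed order.
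Ask each $w$ whether $y\in X_w$, and if so run $\mathrm{Visit}(w)$. Then return.
\end{quote}
By induction on the layer, $\mathrm{Visit}(y)$ returns if and only if $y$ is not
reached. The search from $x$ runs $\mathrm{Visit}(x)$, and it {\em fails} if
this call returns. So it succeeds exactly when $x$ is reached.

Let $\ell$ be the transcript of questions and answers. The event that a given
transcript occurs has the form $\bigcap_y\{X_y\in E_y\}$. Conditioning on it
therefore gives another system, whose value we denote by $Z_\ell$. Let
$d_y=1-\p(X_y\in E_y)$, computed with the transcript held fixed. This is the
total variation distance between the old and the new law of $X_y$. Put
\[
L_s=\sum_{y\text{ reached, in layer }s}d_y .
\]
The search may question any number of sites. The next lemma shows that it
nevertheless disturbs the reached ones very little.

\begin{lemma}\label{l:search}
For every system, every site $x$ and every layer $s$,
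\[
\E\big[\one_{\rm failure}\,e^{L_s/2}\big]\le1,\qquad
\E\big[\one_{\rm success}\,e^{L_s/2}\big]\le4\,\p(x\text{ is reached}).
\]
\end{lemma}

\begin{proof}
Condition on the layers below $s$, which determine the set $R$ of reached sites
in layer $s$. Condition also on all remaining $X_y$ with $y\notin R$. The sets
$X_y$, $y\in R$, are still independent with their original laws, and
probabilities in this proof are conditional ones.

Run the search as if every site of $R$ always answered no. This produces a
deterministic list of $M$ questions addressed to $R$. Let $T$ be the index of
the first one whose true answer is yes, with $T=M+1$ if there is none. The true
search follows this list up to question $T$. If $T\le M$, it then visits a
reached site, so it succeeds with no further question to layer $s$. Hence
failure implies $T=M+1$, and success is either certain or equal to the event
$\{T\le M\}$.

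Let $\Lambda_i=-\log\p(T>i)$. Independence and the inequality $1-p\le-\log p$
give
\[
L_s\le\Lambda_{T-1}+\one\{T\le M\},
\]
where the indicator accounts for the site that answered yes. Since
$\E[\one\{T=M+1\}e^{\Lambda_M}]\le1$, the first bound follows.

For the second, $\{\Lambda_{T-1}\ge y\}$ is either empty or equal to $\{T>i\}$,
where $i$ is the first index with $\Lambda_i\ge y$. Its probability is thus at
most $e^{-y}$, and $\E e^{\Lambda_{T-1}/2}\le2$. The indicator of success is
nonincreasing in $T$ and $\Lambda_{T-1}$ is nondecreasing in $T$. By Chebyshev's
association inequality,
$\E[\one_{\rm success}e^{L_s/2}]\le2\sqrt e\,\p({\rm success})$. Now remove the
conditioning and use $2\sqrt e<4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:zero}]
Let $\epsilon_s=e^{K_s|z|}-1\le2K_s|z|$ and $\theta_s=16\epsilon_s$. By
\eqref{e:K}, $\sum_s\theta_s\le1/2$. For a set $\cA$ of sites in layers below
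$t$, an {\em $\cA$-system} is a system in which $X_x=\emptyset$ for all
$x\notin\cA$. Conditioning on a transcript and adding sources both preserve this
class. We prove three statements about all $\cA$-systems, by induction on
$|\cA|$.
\begin{itemize}
\item[(a)] $Z\ne0$. If the law of $X_x$, for some $x\in\cA$ in layer $s$, is
changed by $p$ in total variation, then the new value $Z'$ satisfies
$|Z'/Z-1|\le\theta_s\,p\,\p(x\text{ is reached})$.
\item[(b)] For the search from any site $x$,
\[
\sum_{\ell\text{ fails}}\p(\ell)|Z_\ell|\le|Z|,\qquad
\sum_{\ell\text{ succeeds}}\p(\ell)|Z_\ell|\le4\,\p(x\text{ is reached})\,|Z|.
\]
\item[(c)] Making a site of layer $s$ a source multiplies $Z$ by a factor within
distance $\epsilon_s$ of $1$.
\end{itemize}
For $\cA=\emptyset$ statement (a) holds because $Z$ is an exponential.

{\em Statement (a) implies (b).} Pass from the system to its conditioned version
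by replacing the laws one at a time, in increasing order of layers. When the law
at $y$ is replaced, all lower layers already have their conditioned laws. At
that moment $y$ is reached with probability $\p(y\text{ is reached}\mid\ell)$.
So (a) and Jensen's inequality give
\[
|Z_\ell|\le|Z|\exp\Big(\sum_s\theta_s\E[L_s\mid\ell]\Big)
\le|Z|\,\E\Big[\exp\Big(\sum_s\theta_sL_s\Big)\Bigm|\ell\Big].
\]
By convexity,
$\exp(\sum_s\theta_sL_s)\le\sum_s2\theta_se^{L_s/2}+1-\sum_s2\theta_s$. Multiply
by $\p(\ell)$, sum, and apply Lemma \ref{l:search}.

{\em Statements (a) and (b) imply (c).} We use downward induction on $s$. A
superscript $+S$ will mean that the sites of $S$ are added as sources. Adding a
site $x$ of layer $s$ changes nothing if $x$ is already reached, so
\[
Z^{+x}-Z=\sum_{\ell\text{ fails}}\p(\ell)\,(Z_\ell^{+x}-Z_\ell).
\]
Given a failing transcript, $x$ is not reached and $X_x$ has its original law.
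Hence $Z_\ell^{+x}=e^{za(x)}\sum_S\p(X_x=S)Z_\ell^{+S}$. For $s=t$ only
$S=\emptyset$ occurs, and $|Z_\ell^{+x}/Z_\ell-1|\le\epsilon_t$. For $s<t$, add
the sites of $S$ one by one to get
\[
|Z_\ell^{+x}/Z_\ell-1|\le e^{|z|}(1+\epsilon_{s+1})^b-1=\epsilon_s .
\]
The first inequality of (b) now gives (c).

{\em Statements (a)--(c) for smaller sets imply (a).} Let $x\in\cA$ be in layer
$s$, and let $r$ be the probability that it is reached, which does not depend on
the law of $X_x$. Write $Z(S)$ for the value when $X_x$ is fixed to be $S$. The
system with $X_x=\emptyset$ is an $(\cA\setminus\{x\})$-system, so
$Z(\emptyset)\ne0$. Searching from $x$ in that system gives
\[
Z(S)-Z(\emptyset)=\sum_{\ell\text{ succeeds}}\p(\ell)\,(Z_\ell^{+S}-Z_\ell).
\]
By (c), $|Z_\ell^{+S}/Z_\ell-1|\le(1+\epsilon_{s+1})^b-1\le\epsilon_s$. By (b)
it follows that $|Z(S)-Z(\emptyset)|\le4\epsilon_sr|Z(\emptyset)|$. Now $Z$ and
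$Z'$ are averages of the numbers $Z(S)$, and $4\epsilon_s\le1/2$. Therefore
$|Z|\ge|Z(\emptyset)|/2>0$ and
\[
|Z'-Z|\le2p\cdot4\epsilon_sr|Z(\emptyset)|\le\theta_s\,p\,r\,|Z| . \qedhere
\]
\end{proof}

\subsection{Exponential moments and the true variance}\label{ss:mgf}

\begin{proposition}\label{p:mgf}
$\E e^{x(W-\E W)}\le e^{4x^2\sigma^2}$ for all real $x$ with $|x|\le1/(140K)$.
\end{proposition}

The difficulty is that cancellations can make $\sigma^2$ much smaller than the
sum of the variances of the terms in \eqref{e:W}, and we have no formula for it.
We avoid computing it. Instead we show that the {\em square root} of the
predictable variation of the Doob martingale of $W$ exceeds $\sigma$ by only
$O(K)$. The following notion is designed for this purpose.

Call a real function $f$ on the subsets of a finite set {\em $\kappa$-regular}
if there is a function $m\ge0$ of load at most $\kappa$ such that, for every set
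$I$ and every random set $J$,
\begin{equation}\label{e:regular}
f(I)-\E f(J)\le\Big(\kappa\sum_{v\in I}\p(v\notin J)^2
+\sum_{B:\,I\text{ misses }B}m(B)\,\p(J\text{ hits }B)^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{l:transport}
Let $f$ be $\kappa$-regular, let $X_1,\dots,X_N$ be independent random sets with
at most $b$ elements each, and put $\xi=f(\bigcup_jX_j)$. Then
$\log\E e^{\lambda(\xi-\E\xi)}\le9b\kappa\lambda^2$ for all $\lambda\ge0$.
\end{lemma}

The proof is in the appendix. The lemma extends to many rounds as follows.

\begin{lemma}\label{l:rounds}
If $f$ is $\kappa$-regular on $\cV$, then for $0\le s\le t$ and $\lambda\ge0$,
\[
\log\E e^{\lambda(f(I_s)-\E f(I_s))}\le18\,b^s\kappa\lambda^2 .
\]
\end{lemma}

\begin{proof}
We first check that $I\mapsto\E f(X_r(I))$ is $b\kappa$-regular. Take $J$
independent of round $r$, fix the sets $X_{r,u}$, and apply \eqref{e:regular} to
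$X_r(I)$ and $X_r(J)$. The first sum is at most $b\sum_{u\in I}\p(u\notin J)^2$.
Moreover $X_r(J)$ hits $B$ exactly when $J$ hits
$\{u:X_{r,u}\text{ hits }B\}$, and the same is true of $I$. Moving each weight
$m(B)$ to this set gives a function of load at most $b\kappa$. Averaging over
round $r$, by Jensen's inequality, proves the claim.

Consequently $\E[f(I_s)\mid\cF_r]$ is a $b^{s-r}\kappa$-regular function of
$I_r$. Apply Lemma \ref{l:transport} to round $r$, conditionally on $\cF_{r-1}$,
for $r=s,s-1,\dots,1$. The total is
$9\kappa\lambda^2\sum_{r=1}^sb^{s-r+1}\le18b^s\kappa\lambda^2$.
\end{proof}

For the next two lemmas fix a round $s$ and abbreviate
\[
X_u=X_{s,u},\qquad m=m_s,\qquad k=bK_s,\qquad p_u(B)=\p(X_u\text{ hits }B).
\]
Because $m$ has load at most $K_s$, we always have
\begin{equation}\label{e:k}
\sum_{B:\,X_u\text{ hits }B}|m(B)|\le k .
\end{equation}

\begin{lemma}\label{l:sigma}
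The function $\sigma_s$ is $8k^2$-regular.
\end{lemma}

\begin{proof}
Let $\Psi(I)=F_s(X_s(I))$ and take $J$ independent of round $s$. We may assume
$\sigma_s(I)>0$. Put $A=(\Psi(I)-\E\Psi(I))/\sigma_s(I)$. The Cauchy--Schwarz
inequality gives $\sigma_s(I')\ge\E[A\Psi(I')]$ for every fixed $I'$, with
equality for $I'=I$. Therefore
\[
\sigma_s(I)-\E\sigma_s(J)\le\E[AG]\le\sqrt{\var G},\qquad
G=\Psi(I)-\E[\Psi(J)\mid X_u,\,u\in I].
\]
Let $H_B=\{u\in I:X_u\text{ hits }B\}$. Then $G=\sum_Bm(B)g_B(H_B)$, where for
$H\subset I$
\[
g_B(H)=\one\{H\ne\emptyset\}
-\p\big(J\text{ hits }H\ \text{ or }\ X_s(J\setminus I)\text{ hits }B\big).
\]
The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
$\var G\le\sum_{u\in I}\E(G-G_u)^2$ for any variables $G_u$ that do not depend on
$X_u$. We obtain $G_u$ by replacing $X_u$ with $\emptyset$. By \eqref{e:k} and
Cauchy--Schwarz,
\[
\var G\le k\sum_B|m(B)|\,\E\sum_{u\in H_B}
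\big(g_B(H_B)-g_B(H_B\setminus\{u\})\big)^2 .
\]
Write $\pi_u=\p(u\notin J)$ and $\beta_B=\p(X_s(J\setminus I)\text{ hits }B)$,
and consider the inner sum for a fixed value $H$ of $H_B$. If $H=\{u\}$, it is
at most $(\pi_u+\beta_B)^2\le2\pi_u^2+2\beta_B^2$. If $H$ contains two distinct
elements $u_1,u_2$, the difference for $u$ is at most $\p(J\cap H=\{u\})$ in
absolute value. These events are disjoint, and each implies that $u_1\notin J$
or $u_2\notin J$. So the inner sum is at most
$(\pi_{u_1}+\pi_{u_2})^2\le2\sum_{u\in H}\pi_u^2$. Using \eqref{e:k} again,
\begin{equation}\label{e:varG}
\var G\le2k^2\sum_{u\in I}\pi_u^2
+2k\sum_B|m(B)|\,\p(|H_B|=1)\,\beta_B^2 .
\end{equation}

Let $B'$ be a random set, independent of $J$, that contains each $u\in\cV$
independently with probability $p_u(B)/2$. It has the law of
$\{u:X_u\text{ hits }B\}$ thinned by fair coins. Hence
\[
\p(|H_B|=1)\le2\,\E2^{-|H_B|}=2\,\p(I\text{ misses }B'),\qquad
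\beta_B\le2\,\p(J\setminus I\text{ hits }B').
\]
The sets $B'\cap I$ and $B'\setminus I$ are independent, so Jensen's inequality
gives
\[
\p(|H_B|=1)\,\beta_B^2
\le8\,\E\big[\one\{I\text{ misses }B'\}\,\p(J\text{ hits }B'\mid B')^2\big].
\]
Thus \eqref{e:varG} yields \eqref{e:regular} with the weights
$m'(D)=16k\sum_B|m(B)|\,\p(B'=D)$. These do not depend on $I$ or $J$, and their
load is at most $8k\max_u\sum_B|m(B)|p_u(B)\le8k^2$.
\end{proof}

Now condition on $\cF_{s-1}$, label the nodes of $I_{s-1}$ as $1,\dots,N$, and
reveal $X_1,\dots,X_N$ in this order. Put
\[
U_j(B)=\one\{X_i\text{ misses }B\text{ for all }i<j\},\qquad
q_j(B)=\prod_{i>j}(1-p_i(B)).
\]
By \eqref{e:condW}, revealing $X_j$ changes the conditional expectation of $W$
by
\[
D_j=\sum_Bm(B)U_j(B)q_j(B)\big(\one\{X_j\text{ hits }B\}-p_j(B)\big),
\]
and $|D_j|\le2k\le2K$. Let $V_s$ be the sum over $j$ of the conditional variance
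of $D_j$ given everything revealed before it. Then
$\E[V_s\mid\cF_{s-1}]=\sigma_s(I_{s-1})^2$.

\begin{lemma}\label{l:within}
For $\lambda\ge0$,
$\ \E\big[e^{\lambda(\sqrt{V_s}-\sigma_s(I_{s-1}))}\mid\cF_{s-1}\big]
\le e^{9k^2\lambda^2}$.
\end{lemma}

\begin{proof}
For a deterministic array $\eta=(\eta_j(B))$ define the seminorm $\|\eta\|$ by
\[
\|\eta\|^2=\sum_j\var\Big(\sum_Bm(B)\eta_j(B)q_j(B)
\one\{X_j\text{ hits }B\}\Big).
\]
Then $\sqrt{V_s}$ is this seminorm evaluated at $U$. By \eqref{e:k} and
Cauchy--Schwarz,
\begin{equation}\label{e:seminorm}
\|\eta\|^2\le k\sum_{j,B}|m(B)|p_j(B)q_j(B)\,\eta_j(B)^2 .
\end{equation}
For $T\subset\cV\times\{1,\dots,N\}$ let $U^T_j(B)$ be the indicator that $T$
misses $B\times\{1,\dots,j-1\}$, and put $f(T)=\|U^T\|$. Then $\sqrt{V_s}$ is
$f$ evaluated at the union of the independent sets $X_j\times\{j\}$.

Let $\tilde m$ place the weight $k|m(B)|p_j(B)q_j(B)$ on
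$B\times\{1,\dots,j-1\}$, for each $j$ and $B$. Since
$\sum_jp_j(B)q_j(B)\le1$, its load is at most $kK_s$. For a random set $T'$,
convexity gives $f(T)-\E f(T')\le\|U^T-\E U^{T'}\|$, and we bound the square of
this by \eqref{e:seminorm}. A set $D$ that $T$ misses contributes
$\tilde m(D)\p(T'\text{ hits }D)^2$. A set $D$ that contains a point $y\in T$
contributes at most $\tilde m(D)\p(y\notin T')^2$, and these contributions add
up to at most $kK_s\sum_{y\in T}\p(y\notin T')^2$. So $f$ is $kK_s$-regular.
Lemma \ref{l:transport} finishes the proof, because $bkK_s=k^2$ and
$\E[\sqrt{V_s}\mid\cF_{s-1}]\le\sigma_s(I_{s-1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mgf}]
Let $\bar\sigma_s=\E\sigma_s(I_{s-1})$ and $v_s=b^{1-s}K^2$. By \eqref{e:K}, the
constant $k$ of round $s$ satisfies $k^2\le b^{s-1}k^2\le v_s$. Apply Lemma
\ref{l:within}, and then Lemma \ref{l:rounds} to the function in Lemma
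\ref{l:sigma}. For $\lambda\ge0$ this gives
\[
\log\E e^{\lambda(\sqrt{V_s}-\bar\sigma_s)}
\le9k^2\lambda^2+144\,b^{s-1}k^2\lambda^2\le153\,v_s\lambda^2 .
\]
So $R_s=(\sqrt{V_s}-\bar\sigma_s)_+$ satisfies
$\p(R_s>y)\le e^{-y^2/(612v_s)}$ for $y\ge0$, and therefore
$\E e^{R_s^2/(1224v_s)}\le2$. Since $\sum_{s\ge1}v_s\le2K^2$, convexity gives
\begin{equation}\label{e:R}
\E\exp\Big(\frac{\sum_sR_s^2}{2448K^2}\Big)\le2 .
\end{equation}
Let $V=\sum_sV_s$. By \eqref{e:vardec} we have $\sum_s\bar\sigma_s^2\le\sigma^2$,
so $V\le2\sigma^2+2\sum_sR_s^2$.

The martingale increments $D_j$ of all rounds add up to $W-\E W$, and
$|2xD_j|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives
$\E e^{2x(W-\E W)-4x^2V}\le1$. By Cauchy--Schwarz, \eqref{e:R} and
$8x^2\le1/(2448K^2)$,
\[
\E e^{x(W-\E W)}\le\big(\E e^{4x^2V}\big)^{1/2}\le\sqrt2\,e^{4x^2\sigma^2}.
\]
To remove the factor $\sqrt2$, apply this bound to $r$ independent copies of the
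model on disjoint node sets. Together they form a model with the same $b$ and
$t$ and with variance $r\sigma^2$. Take $r$th roots and let $r\to\infty$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

Gaussian fluctuations of push do not depend on full connectivity. What produces
them is that a node can infect only $c$ others in a round. They occur on every
network as long as the standard deviation is large compared with $(c+1)^t$, and
for fixed $c$ this condition cannot be weakened. Pull has no such limit on the
influence of a node, and it can lose normality in its second round.

Our upper and lower bounds differ by a constant times $c+1$, so the exact
dependence on a growing fanout remains open. We have made no effort to optimize
the absolute constants. Our results concern counts at deterministic rounds, and
they do not give formulas for the mean and the variance. The paper \cite{cs}
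also proves that the number of selections needed to infect a given proportion of
a complete graph is asymptotically normal. It would be interesting to know on
which networks this remains true.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l:transport}]
Let $\alpha_j$ be the law of $X_j$ and $\alpha=\bigotimes_j\alpha_j$. Let
$\nu\ll\alpha$ have relative entropy $H$ with respect to $\alpha$. We show that
\begin{equation}\label{e:transport}
\E_\nu\xi-\E_\alpha\xi\le\sqrt{34\,b\kappa H}.
\end{equation}
This suffices. For $\nu$ proportional to $e^{\lambda\xi}\alpha$ we then get
\[
\log\E_\alpha e^{\lambda(\xi-\E_\alpha\xi)}
=\lambda(\E_\nu\xi-\E_\alpha\xi)-H\le\tfrac{34}{4}\,b\kappa\lambda^2 .
\]

Let $Y=(Y_1,\dots,Y_N)$ have law $\nu$. Let $\nu_j$ be the conditional law of
$Y_j$ given $Y_{<j}$, and let $r_j$ be its density with respect to $\alpha_j$.
Put $\pi_j=(1-1/r_j(Y_j))_+$. We have
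$r\log r-r+1\ge(r-1)^2/(2\max\{1,r\})$ for $r\ge0$. With the chain rule for
relative entropy this gives
\begin{equation}\label{e:marton}
\sum_j\E\pi_j^2\le2H,\qquad
\sum_j\E\sum_S\alpha_j(S)(1-r_j(S))_+^2\le2H .
\end{equation}
Let $\rho_j$ be the probability law proportional to $(\alpha_j-\nu_j)_+$, with
$\rho_j=\alpha_j$ if $\nu_j=\alpha_j$. Given $Y$, and independently for each
$j$, set $X_j=Y_j$ with probability $1-\pi_j$ and otherwise draw $X_j$ from
$\rho_j$. Given $(Y_{<j},X_{<j})$ the set $X_j$ then has law $\alpha_j$, so $X$
has law $\alpha$.

Apply \eqref{e:regular} conditionally on $Y$, with $I=\bigcup_jY_j$ and
$J=\bigcup_jX_j$. By Jensen's inequality it remains to show that the expression
under the square root has mean at most $34b\kappa H$. If $v\in Y_j$, then
$\p(v\notin J\mid Y)\le\pi_j$. So the first term has mean at most $2b\kappa H$.

For the second term fix $B$. Let $p_j$, $p_j'$ and $\rho_j^B$ be the
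probabilities of hitting $B$ under $\alpha_j$, $\nu_j$ and $\rho_j$. Define
\begin{align*}
\beta_j&=\E[\pi_j\rho_j^B\mid Y_{<j}]
=\sum_{S\text{ hits }B}\alpha_j(S)(1-r_j(S))_+,\\
\eta_j&=\sum_{S\text{ hits }B}\alpha_j(S)(1-r_j(S))_+^2,
\qquad \eta^B=\sum_j\eta_j .
\end{align*}
These satisfy $\beta_j^2\le p_j\eta_j$ and $p_j'\ge p_j-\beta_j$. If $I$ misses
$B$, then $\p(J\text{ hits }B\mid Y)\le\min\{1,\sum_j\pi_j\rho_j^B\}$, and hence
\begin{equation}\label{e:split}
\p(J\text{ hits }B\mid Y)^2\le2\Big(\sum_j(\pi_j\rho_j^B-\beta_j)\Big)^2
+2\min\Big\{1,\sum_j\beta_j\Big\}^2 .
\end{equation}
The first sum consists of martingale differences, so the first term has mean at
most $2\sum_j\E[\pi_j^2\rho_j^B]$. Because $\sum_Bm(B)\rho_j^B\le b\kappa$, these
terms contribute at most $4b\kappa H$ in total.

For the last term of \eqref{e:split} we claim that
\begin{equation}\label{e:hardy}
\E\Big[\one\{I\text{ misses }B\}\min\Big\{1,\sum_j\beta_j\Big\}^2\Big]
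\le7\,\E\eta^B .
\end{equation}
The event $\{\eta^B>1\}$ contributes at most $\E\eta^B$. For its complement let
$l_j=\sum_{i>j}p_i$. Comparison with an integral gives
$\sum_jp_je^{-l_j/2}\le2\sqrt e$, so by Cauchy--Schwarz
\[
\Big(\sum_j\beta_j\Big)^2\le2\sqrt e\sum_j\eta_je^{l_j/2}.
\]
If $\eta^B\le1$, then $\sum_{i>j}\beta_i\le\sqrt{l_j}\le(l_j+1)/2$, and
therefore $\sum_{i>j}p_i'\ge(l_j-1)/2$. Thus
\[
\one\{I\text{ misses }B,\ \eta^B\le1\}\,e^{l_j/2}
\le\sqrt e\prod_{i>j}\one\{Y_i\text{ misses }B\}e^{p_i'} .
\]
Given $Y_{<i}$, the $i$th factor has mean $(1-p_i')e^{p_i'}\le1$, and $\eta_j$ is
determined by $Y_{<j}$. So the event $\{\eta^B\le1\}$ contributes at most
$2e\,\E\eta^B$. This proves \eqref{e:hardy}, as $2e+1<7$.

Finally $\sum_Bm(B)\E\eta^B\le2b\kappa H$ by \eqref{e:marton}. The three
contributions add up to $(2+4+28)b\kappa H$, which proves \eqref{e:transport}.
\end{proof}

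\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\rho=1/(140K)$. By Proposition \ref{p:zero}, the function
$\Lambda(z)=\log\E e^{z(W-\E W)}$ with $\Lambda(0)=0$ is analytic near the closed
disc $|z|\le\rho$. On this disc Proposition \ref{p:mgf} gives
$\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)\le4\sigma^2\rho^2$.
Carath\'eodory's inequality states that if such a function vanishes at $0$ and
has real part at most $A$, then its $j$th Taylor coefficient is at most
$2A\rho^{-j}$ in absolute value. Here this bound is $8\sigma^2\rho^{2-j}$, which
proves the claim on cumulants because $K\le2b^t$.

Let $T=\sigma\rho/64$. For $|y|\le T$, summing the terms with $j\ge3$ gives
\[
\Big|\Lambda(iy/\sigma)+\frac{y^2}{2}\Big|\le\frac{|y|^3}{4T}\le\frac{y^2}{4}.
\]
The characteristic function $\phi$ of $(W-\E W)/\sigma$ therefore satisfies
$|\phi(y)-e^{-y^2/2}|\le|y|^3e^{-y^2/4}/(4T)$ on $[-T,T]$. Esseen's smoothing
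inequality \cite[Section XVI.3]{feller} now yields
\[
\Delta(W)\le\frac1\pi\int_{-T}^T\frac{|\phi(y)-e^{-y^2/2}|}{|y|}\,dy
+\frac{24}{\pi\sqrt{2\pi}\,T}
\le\frac4T=\frac{35840\,K}{\sigma}\le\frac{10^5\,b^t}{\sigma}. \qedhere
\]
\end{proof}

\end{document}
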